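# The Price of Never Being Worse Than Random When Sequencing Bounded Jobs from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ stochastic jobs on a single machine, with the objective of minimizing expected total weighted completion time, when the distributions can be accessed only through samples. Te Rietmole and Uetz showed that ordering by weight over a single sample is never worse than a random order on three classes of distributions. We determine, up to constant factors, what it costs to extend this guarantee to all instances with weights and processing times at most 1. The cost is the worst-case additive loss against their rule. With one sample per job it is $\Theta(n^2)$ for static lists, but only $\Theta(n^{3/2})$ for adaptive algorithms, although the jobs are independent. Both lower bounds are attained on instances with symmetric distributions. With $m\ge2$ samples per job, the loss against the same one-sample rule is $\Theta(n^{3/2}/\sqrt m)$, with or without adaptivity. We also show that the known bound on processing times cannot be dropped.

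## 1 Introduction, Motivation, and Model

Sorting jobs by weight over processing time minimizes $\sum_j w_jC_j$ on a single machine [13]. For independent random processing times, sorting by weight over expected processing time is optimal [11]. In particular, a scheduler who knows the distributions gains nothing from watching the jobs run.

Te Rietmole and Uetz [10] study a scheduler who has just one sample from each distribution. Their algorithm SAM uses the samples in place of the expectations, and their benchmark is the uniformly random order RND. They prove that SAM is never worse than RND if the distributions are symmetric, or are scaled copies of each other, or, for unit weights, are translates of each other. In general SAM can be worse than RND. They ask about other classes of distributions and about the use of more samples.

This paper asks how far the guarantee can be extended if *any* algorithm is allowed, and how much of the performance of SAM must be given up in return.

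The question has a counterpart in economic learning theory. Schlag [12] and Börgers, Morales and Sarin [3] study rules that improve expected payoff for all payoff distributions on a bounded interval, and find that such rules must react linearly to observed payoffs. The same principle underlies our lower bound for static lists and the lottery in Section 5.1. In online learning, one can nearly match the best expert while losing very little against a baseline [6, 7]. Here the loss against the baseline has to be zero on every instance.

There is also work on learning while scheduling. Merlis et al. [9] consider exponential jobs of a fixed number of known types with unknown means, and obtain excess cost of order $n^{3/2}$ up to logarithmic factors. Dugois, Fagnon and Lucarelli [4] show that adaptivity helps when the information about jobs comes from a classifier. In our setting every job has its own arbitrary distribution, so a completed job need not resemble any remaining one.

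Our main result concerns instances with weights and processing times at most 1. Among algorithms that are never worse than RND on these instances, the smallest possible worst-case additive loss against the one-sample rule SAM is as follows, for all $n\ge2$ and with absolute constants.

| | one sample | $m\ge2$ samples |
|---|---|---|
| static lists | $\Theta(n^2)$ | $\Theta(n^{3/2}/\sqrt m)$ |
| adaptive algorithms | $\Theta(n^{3/2})$ | $\Theta(n^{3/2}/\sqrt m)$ |

RND itself loses $O(n^2)$, so in this sense a static list with one sample improves on it by at most a constant factor. The lower bounds apply even if the guarantee is required only for densities arbitrarily close to the uniform one. For one sample, the loss occurs on instances that belong to two of the three classes of [10]. Section 7 explains why a known bound on the processing times is needed.

## 2 Preliminaries: Safe Scheduling by Samples

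An instance $I=(w,P)$ has $n\ge2$ jobs with weights $w_j>0$ and independent processing times $P_j\ge0$ with finite means $\mu_j$. It is *bounded* if $w_j\le1$ and $P_j\le1$ for all $j$. Any known bound on the processing times reduces to this case by scaling.

An *$m$-sample algorithm* receives the weights and $m$ independent samples of each $P_j$. The samples are independent of the realized processing times $p_j$. The algorithm runs the jobs without preemption or idle time. It may randomize, and it may use the realizations of completed jobs to choose the next job. It is *static* if it ignores these realizations. We write $\mathrm{cost}_I(\Pi)=\mathbb E[\sum_jw_jC_j]$ for the cost of algorithm $\Pi$.

Algorithm SAM takes one sample $p'_j$ per job and sorts by non-decreasing $p'_j/w_j$, breaking ties by index. Algorithm RND picks a uniformly random order. Let $L_I$ and $H_I$ be the lowest and highest expected cost of a fixed order. If $H_I>L_I$, the *relative optimality gap* of [10] is $\mathrm{rog}_I(\Pi)=(\mathrm{cost}_I(\Pi)-L_I)/(H_I-L_I)$.

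**Definition 2.1.** Let $\mathrm{gain}_I(\Pi)=\mathrm{cost}_I(\mathrm{RND})-\mathrm{cost}_I(\Pi)$. An algorithm is *safe* on a set of instances if its gain is non-negative on each of them.

Boundedness alone does not make SAM safe, as a variant of an example in [10] shows.

**Example 2.2.** Take unit weights, even $n$ and a small $\delta>0$. Half of the jobs have deterministic length $\delta/2$. The others have length 1 with probability $\delta$, and length 0 otherwise. SAM misorders each mixed pair with probability $1-\delta$. Hence $\mathrm{rog}_I(\mathrm{SAM})=1-\delta$, with $H_I-L_I=\delta n^2/8$.

This leads to the following question.

$$\boxed{\text{How much must an algorithm lose against SAM to be safe on all bounded instances?}}$$

For $j\ne k$, let $s_{jk}=1$ if $\Pi$ runs $j$ before $k$, and $s_{jk}=-1$ otherwise. Define

$$\Delta_{jk}=w_j\mu_k-w_k\mu_j,\qquad \rho_k=\frac12\sum_{j\ne k}w_js_{jk},\qquad r_k(I)=\mathbb E[\rho_k].$$

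The pairwise cost formula of [10] extends to adaptive algorithms.

**Lemma 2.3.** For every algorithm $\Pi$ and every real $x$,

$$\mathrm{gain}_I(\Pi)=\frac12\sum_{j<k}\Delta_{jk}\,\mathbb E[s_{jk}]=\sum_k(\mu_k-xw_k)\,r_k(I).\tag{1}$$

*Proof.* The order of $j$ and $k$ is settled before $p_j$ or $p_k$ is revealed, so $s_{jk}$ does not depend on these two realizations. Therefore

$$\mathrm{cost}_I(\Pi)=\sum_jw_j\mu_j+\sum_{j\ne k}w_k\mu_j\,\mathbb P[s_{jk}=1].$$

For RND all these probabilities are $1/2$, which gives the first equality. Since $s_{kj}=-s_{jk}$, the middle expression in (1) equals $\sum_k\mu_kr_k$, and also $\sum_kw_kr_k=0$. ∎

In particular, $H_I-L_I=\sum_{j<k}|\Delta_{jk}|$, every gain is at most $(H_I-L_I)/2$ in absolute value, and

$$\mathrm{rog}_I(\Pi)=\frac12-\frac{\mathrm{gain}_I(\Pi)}{H_I-L_I}.$$

We also use a standard consequence of the Cauchy–Schwarz inequality. If a law $\mathbb Q$ has likelihood ratio $\Lambda$ with respect to a law $\mathbb P$, and $|Y|\le A$, then

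$$|\mathbb E_{\mathbb Q}Y-\mathbb E_{\mathbb P}Y|\le A\sqrt{\mathbb E_{\mathbb P}[\Lambda^2]-1}.\tag{2}$$

## 3 Safe Algorithms on Balanced Instances

Call an instance *balanced* if all ratios $\mu_j/w_j$ are equal. All algorithms have the same cost on such an instance. Safety nevertheless restricts their behavior there, because a small perturbation can move the ratio of any one job in either direction.

For $0<b\le\infty$, a *bump in $(0,b)$* is an infinitely differentiable probability density with compact support in $(0,b)$.

**Definition 3.1.** A density $g$ with mean in $(0,b)$ is *$b$-interior* to a class $\mathcal F$ of densities if, for any two bumps $f,\phi$ in $(0,b)$, we have $(1-t-u)g+tf+u\phi\in\mathcal F$ for all sufficiently small $t,u\ge0$.

For $\varepsilon>0$, let $\mathcal U_\varepsilon$ be the class of densities $f$ on $[0,1]$ with $|f-1|\le\varepsilon$. The uniform density is 1-interior to $\mathcal U_\varepsilon$. We say that $\Pi$ is *safe near uniform* if, for some $\varepsilon>0$, it is safe on all unit-weight $n$-job instances with densities in $\mathcal U_\varepsilon$. Safety on all bounded instances implies this.

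**Lemma 3.2.** Fix weights $w$, and let an $m$-sample algorithm be safe on all instances with these weights and densities in $\mathcal F$. Suppose that $g_1,\dots,g_n$ form a balanced instance and that $g_j$ is $b_j$-interior to $\mathcal F$. Then $r_k(I)=0$ for all $k$ and every balanced instance $I$ with weights $w$ whose densities $f_j$ are bumps in $(0,b_j)$.

*Proof.* For $t\in[0,1]$, the instance $I_t$ with densities $g_j^t=(1-t)g_j+tf_j$ is balanced. The number $r_k(I_t)$ is the integral of a fixed bounded function against a finite product of these densities. It is therefore a polynomial in $t$.

Fix $k$. Choose a bump $\phi$ in $(0,b_k)$ whose mean exceeds the means of both $g_k$ and $f_k$. Obtain $I_{t,u}$ from $I_t$ by replacing $g_k^t$ with $(1-u)g_k^t+u\phi$. For small $t,u>0$ all its densities lie in $\mathcal F$. Apply (1) with $x$ the common ratio of $I_t$. Only the term of job $k$ remains, and its coefficient is positive. Safety gives $r_k(I_{t,u})\ge0$, and letting $u\to0$ gives $r_k(I_t)\ge0$.

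A bump with mean below those of $g_k$ and $f_k$ gives the opposite inequality. So the polynomial $r_k(I_t)$ vanishes for all small $t>0$, and hence also at $t=1$. ∎

The perturbation step is the classical argument that unbiased tests are similar on the boundary [8, Chapter 4]. The polynomial step carries the conclusion to instances far outside $\mathcal F$. In particular, an algorithm that is safe near uniform has $r_k=0$ on *every* unit-weight instance of bumps in $(0,1)$ with equal means.

## 4 Lower Bounds for a Single Sample

Both lower bounds use the same family of instances. Fix an even, non-negative, infinitely differentiable function $\psi$ supported in $[-\frac12,\frac12]$ with $\int\psi^2=1$, and let $Z$ have density $\psi^2$. For $0<\ell\le\frac18$ and $0<\theta\le1$, let $f_\pm$ be the density of

$$\tfrac12+\ell(Z\pm\theta).$$

Put $d=\ell\theta$ and $f=(f_++f_-)/2$. The densities $f_+,f_-,f$ are bumps in $(0,1)$ with means $\frac12+d$, $\frac12-d$ and $\frac12$.

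For $\xi\in\{+1,-1\}^n$, the instance $I_\xi$ has unit weights, and job $j$ has density $f_+$ or $f_-$ according to $\xi_j$. Every $I_\xi$ is bounded, and its distributions are symmetric and translates of each other. We choose $\xi$ uniformly at random.

The idea is that one sample per job cannot distinguish this random instance from the balanced instance in which every job has density $f$.

Consider SAM first, and let $Z'$ be an independent copy of $Z$. A pair of jobs with different signs contributes $d\,\mathbb P[|Z-Z'|<2\theta]$ to the gain. Partition $[-\frac12,\frac12]$ into $\lceil1/(2\theta)\rceil\le1/\theta$ intervals of length at most $2\theta$. By Cauchy–Schwarz, $Z$ and $Z'$ fall into the same interval with probability at least $\theta$. Hence

$$\mathbb E_\xi[\mathrm{gain}_{I_\xi}(\mathrm{SAM})]\ge\tfrac14\,n(n-1)\,\ell\theta^2.\tag{3}$$

Now let $\Pi$ be a one-sample algorithm that is safe near uniform. Recall that $\rho_k$ does not depend on $p_k$. Let $Q_k(y)$ be the expectation of $\rho_k$ when the sample of job $k$ is $y$ and the other jobs have random signs. Let $Q_k^0(y)$ be the same expectation when the other jobs all have density $f$. Both functions are at most $(n-1)/2$ in absolute value. By (1) with $x=\frac12$,

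$$\mathbb E_\xi[\mathrm{gain}_{I_\xi}(\Pi)]=d\sum_k\int Q_k\,\frac{f_+-f_-}{2}.\tag{4}$$

**Lemma 4.1.** For every $k$, we have $\int Q_k^0\,(f_+-f_-)/2\le(n-1)d$.

*Proof.* Let $\phi$ be a bump in $(0,1)$ with mean $\frac12-a$, where $0<a<\frac12$. Then $(af_++d\phi)/(a+d)$ is a bump with mean $\frac12$. Give this density to job $k$, and give $f$ to all other jobs. Lemma 3.2 yields

$$a\int Q_k^0f_+=-d\int Q_k^0\phi\le d\,\frac{n-1}{2}.$$

Letting $a\to\frac12$ gives $\int Q_k^0f_+\le(n-1)d$. A bump with mean $\frac12+a$ gives $\int Q_k^0f_-\ge-(n-1)d$ in the same way. ∎

### 4.1 Static Lists

**Theorem 4.2.** Let $\Pi$ be a static one-sample algorithm that is safe near uniform. Among the instances $I_\xi$ on which SAM is optimal, there is

1. one with $\mathrm{cost}_I(\Pi)-\mathrm{cost}_I(\mathrm{SAM})\ge n(n-1)/64$, and
2. for every $\delta\in(0,\frac12]$, one with $\mathrm{rog}_I(\Pi)\ge\frac12-\delta$ and $H_I-L_I\ge\delta^2n(n-1)/16$.

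*Proof.* Take $\theta=1$. The support of $f_-$ then lies below that of $f_+$, so SAM is optimal on every $I_\xi$.

Under random signs, the samples of the other jobs are independent with density $f$. A static algorithm sees nothing else of these jobs, so $Q_k=Q_k^0$. By (4) and Lemma 4.1, the average gain of $\Pi$ is at most $n(n-1)\ell^2$. By (3), that of SAM is at least $n(n-1)\ell/4$. Taking $\ell=\frac18$ proves the first claim.

For the second claim take $\ell=\delta/4$. The average of $\mathrm{gain}(\Pi)-8\ell\,\mathrm{gain}(\mathrm{SAM})$ is at most $-n(n-1)\ell^2$. Since SAM has gain $(H_I-L_I)/2$, some $I=I_\xi$ satisfies

$$-\tfrac12(H_I-L_I)\le\mathrm{gain}_I(\Pi)\le\delta(H_I-L_I)-n(n-1)\ell^2.$$

Comparing the outer terms bounds $H_I-L_I$. The right inequality bounds the rog. ∎

### 4.2 Adaptive Algorithms

An adaptive algorithm sees two draws from each completed job. Under random signs these draws are correlated, which can reveal that the instance is not balanced. The correlation is only of order $\theta^2$, however, so it remains hard to detect when $\theta$ is of order $n^{-1/4}$.

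**Theorem 4.3.** There is an absolute constant $c>0$ such that, for every one-sample algorithm $\Pi$ that is safe near uniform, some instance $I=I_\xi$ satisfies $\mathrm{cost}_I(\Pi)-\mathrm{cost}_I(\mathrm{SAM})\ge c\,n^{3/2}$.

*Proof.* Write $f_\pm=(1\pm v)f$, so that $\int vf=0$. Put $\kappa=\int v^2f$ and $K=2\|\psi'\|_2$. Then

$$\kappa=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2=\int\bigl(\psi(z-\theta)-\psi(z+\theta)\bigr)^2dz\le K^2\theta^2.$$

The sample and the realization of a job with a random sign have joint density $f(y)f(y')\,(1+v(y)v(y'))$. Its likelihood ratio against $f(y)f(y')$ has second moment $1+\kappa^2$. Applying (2) to the $n-1$ jobs other than $k$ gives

$$|Q_k(y)-Q_k^0(y)|\le\frac{n-1}{2}\,\chi,\qquad\text{where }\ \chi=\sqrt{e^{nK^4\theta^4}-1}.$$

Moreover, $\int|f_+-f_-|/2=\int|v|f\le\sqrt\kappa\le K\theta$. So (4) and Lemma 4.1 give

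$$\mathbb E_\xi[\mathrm{gain}_{I_\xi}(\Pi)]\le n(n-1)\,\ell\theta^2\Bigl(\ell+\frac{K\chi}{2}\Bigr).$$

Take $\ell=\frac18$ and $\theta=c_0n^{-1/4}$, where the absolute constant $c_0\in(0,1]$ is small enough that $K\chi/2\le\frac1{16}$. By (3), the average loss against SAM is at least $n(n-1)\theta^2/128\ge c_0^2n^{3/2}/256$. ∎

## 5 A Safe Algorithm That Matches the Adaptive Bound

We now show that Theorem 4.3 is tight, also for jobs with different weights. No densities are assumed in this section.

**Theorem 5.1.** There is an adaptive one-sample algorithm SAFE such that, on every bounded instance,

$$\mathrm{gain}_I(\mathrm{SAFE})\ge\max\bigl\{0,\ |\mathrm{gain}_I(\mathrm{SAM})|-5n^{3/2}\bigr\}.$$

Its gain is strictly positive whenever $H_I>L_I$.

The algorithm is a mixture of two others. One nearly matches SAM but may be slightly unsafe. The other gains just enough to make up for that.

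Write $\hat s_{jk}$ for the value of $s_{jk}$ under SAM, and put

$$c_{jk}=\tfrac12\Delta_{jk}\,\mathbb E[\hat s_{jk}],\qquad G=\mathrm{gain}_I(\mathrm{SAM})=\sum_{j<k}c_{jk}.$$

On bounded instances $c_{jk}=c_{kj}\in[-\frac12,\frac12]$, so $|G|\le n(n-1)/4$.

### 5.1 A Linear Lottery

Algorithm LOT draws independent bits $\alpha_j$ and $\beta_j$ with means $w_j$ and $p_j'$. It groups the jobs by $(\alpha_j,\beta_j)$ and runs the groups $(1,0)$, $(1,1)$, $(0,1)$ in this order. A fair coin places the group $(0,0)$ at the very beginning or the very end. Each group is ordered uniformly at random.

**Lemma 5.2.** On bounded instances, $\mathrm{gain}_I(\mathrm{LOT})=\frac12\sum_{j<k}\Delta_{jk}^2\ge2\sum_{j<k}c_{jk}^2$.

*Proof.* By inspection of the groups, the expectation of $s_{jk}$ given the bits is $\alpha_j\beta_k-\alpha_k\beta_j$. Hence $\mathbb E[s_{jk}]=\Delta_{jk}$. Now use (1) and $|c_{jk}|\le|\Delta_{jk}|/2$. ∎

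**Lemma 5.3.** Let $A\ge0$ and $0<\eta<1$. Suppose that on a bounded instance

$$\mathrm{gain}_I(\Pi)\ge|G|-A\qquad\text{and}\qquad\mathrm{gain}_I(\Pi)\ge-\eta\,\mathrm{gain}_I(\mathrm{LOT}).$$

Run LOT with probability $\eta$, and $\Pi$ otherwise. The resulting gain is at least $\max\{0,\,|G|-A-\eta\,n(n-1)/4\}$, and it is positive if $H_I>L_I$. For $\eta\ge1$, LOT alone has these properties.

*Proof.* By the first hypothesis the gain is at least $(1-\eta)(|G|-A)\ge|G|-A-\eta|G|$. By the second it is at least $\eta^2\,\mathrm{gain}_I(\mathrm{LOT})$. All claims now follow from Lemma 5.2 and $|G|\le n(n-1)/4$. ∎

The gain of LOT is quadratic in the $\Delta_{jk}$, while misordering a pair has a linear cost. The second hypothesis is therefore the delicate one.

### 5.2 Letting Completed Jobs Vote

Put $N=\lfloor n/2\rfloor$ and $h=\lceil\sqrt N\rceil$. Note that $h\le\sqrt n$, because $n\ge2(h-1)^2+2\ge h^2$.

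**Definition 5.4.** Algorithm VOTE runs the jobs in uniformly random order, grouped into $N$ consecutive pairs and possibly one last job. After the $t$-th pair $(j,k)$ it draws a *vote* $X_t\in\{-1,1\}$ with conditional mean

$$\tfrac12\,\hat s_{jk}\,(w_jp_k-w_kp_j).$$

Let $S_t=X_1+\dots+X_t$, and let $\tau$ be the first $t$ with $|S_t|=h$, or $\infty$ if there is none. If $\tau<N$, put $D=S_\tau/h$. From that moment on, the remaining jobs are run in the order of SAM if $D=1$, and in the reverse of that order if $D=-1$.

Sampling pairs until one side leads by a fixed margin is a classical design for two-armed bandits [14]; see also [1]. The difficulty here is that jobs are drawn without replacement, so the votes are dependent. We first express the gain through the votes alone. For the analysis, define $X_t$ for all $N$ pairs of the initial random order, whether or not that vote is actually cast, and let

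$$\Psi(X_1,\dots,X_N)=\begin{cases}D\binom{n-2\tau}{2}X_{\tau+1}&\text{if }\tau<N,\\0&\text{otherwise.}\end{cases}$$

Let $F(s)$ be the average of $\Psi$ over all sequences in $\{-1,1\}^N$ with sum $s$.

**Lemma 5.5.** On bounded instances, $\mathrm{gain}_I(\mathrm{VOTE})=\mathbb E[\Psi]=\mathbb E[F(S_N)]$.

*Proof.* Using (1), compare VOTE with its initial random order, which has gain zero. They can differ only on pairs of jobs that both remain at a time $\tau=t<N$.

Condition on the identities, samples, realizations and votes of the first $t$ pairs. The samples of the remaining jobs keep their original laws, and the initial order of these jobs is still uniform. The conditional difference in gain is therefore $D$ times the sum of $c_{jk}$ over all pairs of remaining jobs. The next pair is uniform among these, so this equals $D\binom{n-2t}{2}$ times the conditional mean of $X_{t+1}$. This proves the first equality. The second holds because the votes are exchangeable. ∎

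We need two facts about sums of signs. Their proofs are in the appendix.

**Lemma 5.6.** For every possible sum $s$, we have $0\le\binom n2|s|/N-F(s)\le3nh$.

The second fact compares a Poisson binomial law with a binomial one, in the spirit of Ehm's bound [5]. What matters for us is that the error is controlled by a standard deviation instead of a supremum.

**Lemma 5.7.** Let $T\ge2$. For $c\in[-\frac12,\frac12]^T$, let $S$ be the sum of independent signs with means $c_1,\dots,c_T$. Let $F$ be any function such that $F(S)$ has standard deviation at most $\sigma$ for all such $c$. Put $\Phi(c)=\mathbb E[F(S)]$, $\varphi(x)=\Phi(x,\dots,x)$ and $\bar c=\frac1T\sum_ic_i$. Then

$$|\Phi(c)-\varphi(\bar c)|\le\frac{2\sigma}{T}\sum_ic_i^2,\qquad\text{and}\qquad|\varphi''(x)|\le4\sigma T\ \text{ for }|x|\le\tfrac12.$$

*Proof of Theorem 5.1.* We apply Lemma 5.3 to VOTE with $A=3nh$ and $\eta=5h/(n-1)$. This suffices, since $A+\eta\,n(n-1)/4=\frac{17}{4}nh\le5n^{3/2}$. We may assume $\eta<1$, so that $N\ge2$.

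Each vote has mean $G/\binom n2$. Lemmas 5.5 and 5.6 give the first hypothesis:

$$\mathrm{gain}_I(\mathrm{VOTE})\ge\binom n2\frac{|\mathbb E[S_N]|}{N}-3nh=|G|-3nh.$$

For the second we use Lemma 5.7 with $T=N$. If $S$ is a sum of $N$ independent signs, then $|S|$ has standard deviation at most $\sqrt N\le h$. By Lemma 5.6 and $\binom n2/N\le n$, we may take $\sigma=nh+\frac32nh=\frac52nh$.

Next we claim that $\varphi\ge0$. For independent votes with a common mean $x$,

$$\varphi(x)=\mathbb E[\Psi]=x\sum_{t<N}\binom{n-2t}{2}\bigl(\mathbb P[\tau=t,D=1]-\mathbb P[\tau=t,D=-1]\bigr).$$

A path that stops at $h$ is $\bigl(\frac{1+x}{1-x}\bigr)^h$ times as likely as its mirror image. So each difference of probabilities is zero or has the sign of $x$, which proves the claim.

Finally, condition on the unordered set of the $N$ pairs. The votes of these pairs are then independent, with means $c_{jk}$. Apply Lemma 5.7, use $\varphi\ge0$, and average over the set of pairs. Together with Lemma 5.2 this gives

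$$\mathrm{gain}_I(\mathrm{VOTE})\ge-\frac{2\sigma}{\binom n2}\sum_{j<k}c_{jk}^2\ge-\frac{5h}{n-1}\,\mathrm{gain}_I(\mathrm{LOT}).\qquad∎$$

In terms of the relative optimality gap, Theorem 5.1 says that $\mathrm{rog}_I(\mathrm{SAFE})<\frac12$ and

$$\mathrm{rog}_I(\mathrm{SAFE})\le\min\{\mathrm{rog}_I(\mathrm{SAM}),\,1-\mathrm{rog}_I(\mathrm{SAM})\}+\frac{5n^{3/2}}{H_I-L_I}.$$

In Example 2.2, where SAM has gap $1-\delta$, this bound tends to $\delta$ as $n$ grows. On the instance of Theorem 4.2(2), where the given static algorithm has gap at least $\frac12-\delta$, SAFE has gap at most $160/(\delta^2\sqrt n)$. Asymptotically, adaptivity can thus account for the entire difference between a random and an optimal order.

## 6 More Than One Sample

A second sample can take over the role of the realization in a vote, and further samples provide more votes. We continue to compare with the one-sample rule SAM.

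### 6.1 Lower Bound

**Theorem 6.1.** Let $m\ge1$. For every $m$-sample algorithm $\Pi$ that is safe near uniform, some bounded unit-weight instance satisfies

$$\mathrm{cost}_I(\Pi)-\mathrm{cost}_I(\mathrm{SAM})\ge\frac{n^{3/2}}{1620\sqrt m}.$$

*Proof.* Take bumps $\phi_1,\phi_2,\phi_3$ with means $\frac16,\frac12,\frac23$, each supported within distance $\frac1{20}$ of its mean. Let $J$ be a set of $N=\lfloor n/2\rfloor$ jobs. In the instance $I_z$, the jobs outside $J$ have density $\phi_2$. The jobs in $J$ have density $(\frac13-z)\phi_1+(\frac23+z)\phi_3$, whose mean is $\frac12+\frac z2$. By (1), the gain of any algorithm on $I_z$ is $\frac z4\mathbb E[Y]$, where

$$Y=\sum_{j\notin J,\ k\in J}s_{jk}=2\sum_{k\in J}\rho_k.$$

Take $z=1/(15\sqrt{mn})$. For SAM we have $\mathbb E[Y]=(\frac13+2z)N(n-N)$.

For $\Pi$, Lemma 3.2 gives $\mathbb E[Y]=0$ on $I_0$. The instances $I_z$ and $I_0$ differ in $(m+1)N\le mn$ draws, and the likelihood ratio of each has second moment $1+\frac92z^2$. By (2), on $I_z$,

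$$\mathbb E[Y]\le N(n-N)\sqrt{e^{1/50}-1}\le\tfrac16N(n-N).$$

The loss is therefore at least $zN(n-N)/24$, and $N(n-N)\ge2n^2/9$. ∎

### 6.2 Upper Bound

**Theorem 6.2.** For every $m\ge2$ there is a static $m$-sample algorithm whose gain on every bounded instance is at least $\max\{0,\ |\mathrm{gain}_I(\mathrm{SAM})|-12\,n^{3/2}/\sqrt m\}$.

*Proof.* For $m=2$, run SAFE with the second samples in place of the realizations. The proof of Theorem 5.1 is unchanged.

For $m\ge3$, define $\Pi$ as follows. Hold $\lfloor(m-1)/2\rfloor$ independent rounds. In each, draw a uniformly random matching of $N$ pairs, and produce one vote per pair from two fresh samples of each job. This gives $T\ge mn/12$ votes, with sum $S$. Then apply SAM to an unused sample of each job if $S>0$, its reverse if $S<0$, and RND if $S=0$. Thus $\mathrm{gain}_I(\Pi)=G\,\mathbb E[\operatorname{sign}S]$.

We apply Lemma 5.3 with $A=\binom n2\sqrt{6/T}$ and $\eta=8/\sqrt T$. This suffices, since $A+\eta\,n(n-1)/4\le12\,n^{3/2}/\sqrt m$. We may assume $\eta<1$, so that $T\ge2$.

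Let $\gamma$ and $V\le\frac14$ be the averages of $c_e$ and $c_e^2$ over all pairs $e=\{j,k\}$, and put $d_e=c_e-\gamma$. Summing over ordered pairs $(e,e')$,

$$\sum_{e\cap e'=\emptyset}d_ed_{e'}=\Bigl(\sum_ed_e\Bigr)^2-\sum_j\Bigl(\sum_{e\ni j}d_e\Bigr)^2+\sum_ed_e^2\le\binom n2V.$$

If $N\ge2$, the values $c_e$ of two pairs in one matching therefore have covariance at most $V/\binom{n-2}{2}\le V/(N-1)$. Consequently the average $\bar c$ of $c_e$ over the $T$ chosen pairs has mean $\gamma$ and variance at most $2V/T$. Given the matchings, the votes are independent, so $\operatorname{Var}S\le T+2VT\le\frac32T$.

If $G=0$, both hypotheses of Lemma 5.3 are trivial. Otherwise Markov's inequality gives the first:

$$|G|-\mathrm{gain}_I(\Pi)\le2|G|\ \mathbb P\bigl[|S-T\gamma|\ge T|\gamma|\bigr]\le\frac{2|G|\sqrt{\operatorname{Var}S}}{T|\gamma|}\le A.$$

In particular, the gain is non-negative if $|\gamma|\ge\sqrt{6/T}$.

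For smaller $|\gamma|$, apply Lemma 5.7 given the matchings, with $F=\operatorname{sign}$ and $\sigma=1$. Expanding $\varphi$ to second order around $\gamma$ yields

$$|\mathbb E[\operatorname{sign}S]-\varphi(\gamma)|\le2V+2T\operatorname{Var}\bar c\le6V.$$

Here $\varphi$ is odd and non-decreasing, so $G\varphi(\gamma)\ge0$. By Lemma 5.2,

$$\mathrm{gain}_I(\Pi)\ge-6|G|V=-6|\gamma|\sum_ec_e^2\ge-3\sqrt{6/T}\ \mathrm{gain}_I(\mathrm{LOT})\ge-\eta\,\mathrm{gain}_I(\mathrm{LOT}).\qquad∎$$

## 7 Why a Known Bound Is Needed

SAM does not need to know the scale of the processing times, whereas our algorithms do. To see that this is unavoidable, we combine Lemma 3.2 with the rare large values of Bahadur and Savage [2].

**Proposition 7.1.** Let $\mathcal F$ be a class of densities that is closed under scaling and has a $b$-interior density for some $b$. Fix weights $w$ and a finite $m$. If an $m$-sample algorithm is safe on all instances with these weights and densities in $\mathcal F$, then its gain is zero on every instance with these weights whose distributions have densities.

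*Proof.* Let $X$ have a $b$-interior density. For $\lambda>0$, the variables $\lambda w_jX$ give a balanced instance with $\lambda w_jb$-interior densities. Taking $\lambda$ large in Lemma 3.2 shows that $r_k=0$ on every balanced instance of bumps in $(0,\infty)$.

Now take arbitrary bumps $f_j$ with means $\mu_j$, and let $x>\max_j\mu_j/w_j$. For $0<\delta<1$, choose a bump $\phi_j$ with mean $(xw_j-(1-\delta)\mu_j)/\delta$. The densities $(1-\delta)f_j+\delta\phi_j$ form a balanced instance. Since $r_k$ is continuous in total variation, letting $\delta\to0$ gives $r_k=0$ for $f_1,\dots,f_n$. Bumps are dense in total variation among densities on $(0,\infty)$, so the claim follows from (1). ∎

The proposition applies to the scaled copies of $\mathcal U_\varepsilon$ for every $\varepsilon>0$, although for $\varepsilon=0$ these distributions are both symmetric and scaled copies of each other. It also applies to the log-concave densities. Indeed, $g(x)=xe^{-x}$ has $(\log g)''=-1/x^2$, and this second derivative stays negative under small smooth perturbations with compact support.

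## 8 Conclusions

On bounded instances, the guarantee of never being worse than random needs no assumption on the shapes of the distributions. Theorems 4.2, 4.3, 5.1, 6.1 and 6.2 determine its price against SAM up to constant factors, for every number of jobs and samples. The restriction to static lists, which is harmless for known distributions, changes the order of this price exactly when there is a single sample.

Some questions remain. Our upper bounds are additive. For one sample they give a strict improvement over RND on every bounded instance with $H_I>L_I$, but they ensure a relative gap close to that of SAM only when $H_I-L_I$ is large compared with $n^{3/2}$. Bounds that adapt to the instance would be of interest. The instances in Theorem 6.1 are not symmetric, so for $m\ge2$ the loss on the classes of [10] may be smaller than the worst-case loss. Finally, the proof of Theorem 5.1 works with largest weight first in place of SAM. We do not know whether a safe algorithm can compete with both rules at once at the same price.

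## A Proof of Lemma 5.6

Flipping all votes leaves $\Psi$ unchanged, so assume $s\ge0$. Let the votes be uniform among the sequences with sum $s$.

Put $q=\binom n2/N\le n$. Checking even and odd $n$ shows that $\binom{n-2t}{2}=(N-t)(q-2t)$, and $q-2t>0$ for $t<N$. The conditional mean of $X_{t+1}$ given the first $t$ votes is $M_t=(s-S_t)/(N-t)$, and $(M_t)_{0\le t<N}$ is a martingale. Therefore

$$F(s)=\mathbb E\bigl[\mathbf 1_{\{\tau<N\}}(q-2\tau)(Ds-h)\bigr].$$

This gives $-q(s+h)\le F(s)\le qs$. It proves the left inequality of the lemma, and also the right one when $s\le h$.

Let $s>h$. Then $\tau<N$ always, and

$$qs-F(s)=\mathbb E\bigl[(q-2\tau)h+2\tau s+(q-2\tau)(1-D)s\bigr]\le nh+2s\,\mathbb E[\tau]+2ns\,\mathbb P[D=-1].$$

By optional stopping and Jensen's inequality,

$$\frac sN=\mathbb E[M_\tau]\ge\mathbb E\Bigl[\frac{s-h}{N-\tau}\Bigr]\ge\frac{s-h}{N-\mathbb E[\tau]}.$$

Hence $2s\,\mathbb E[\tau]\le2Nh\le nh$.

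If $D=-1$, the walk visits $-h$. With $a=(N+s)/2$, the reflection principle gives

$$\mathbb P[D=-1]\le\binom{N}{a+h}\Big/\binom Na\le\Bigl(\frac{N-s}{N+s}\Bigr)^h\le e^{-2sh/N}.$$

Since $2se^{-2sh/N}\le N/h\le h$, the last term is also at most $nh$. ∎

## B Proof of Lemma 5.7

The function $\Phi$ is symmetric and multilinear. We first show that

$$|\partial_i\partial_j\Phi(c)|\le4\sigma/T\qquad\text{for } i\ne j.\tag{5}$$

This derivative does not depend on $c_i$ or $c_j$. It equals $\mathbb E[F(S)X_iX_j]$ when the signs $X_i$ and $X_j$ are fair. Generate each other sign $X_t$ as a fair sign with probability $\frac12$, and as a sign with mean $2c_t$ otherwise. Let $B\sim\mathrm{Bin}(T-2,\frac12)$ count the signs of the first kind. Let $\mathcal G$ record which signs these are, together with the values of the signs of the second kind.

Given $\mathcal G$, the variable $F(S)$ is a symmetric function of $B+2$ fair signs. Their $\binom{B+2}{2}$ pairwise products are orthonormal, have mean zero, and all have the same inner product with $F(S)$. Bessel's inequality gives

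$$\binom{B+2}{2}\,\mathbb E[F(S)X_iX_j\mid\mathcal G]^2\le\operatorname{Var}(F(S)\mid\mathcal G).$$

The right side has expectation at most $\sigma^2$. Moreover,

$$\mathbb E\Bigl[\binom{B+2}{2}^{-1}\Bigr]=2^{2-T}\sum_{b=0}^{T-2}\binom{T}{b+2}\Big/\binom T2\le\frac{4}{\binom T2}\le\frac{16}{T^2}.$$

Cauchy–Schwarz now proves (5). Summing (5) over $i\ne j$ gives $|\varphi''|\le4\sigma T$.

For the other claim, put $d_i=c_i-\bar c$ and $c_i(z)=\bar c+zd_i$ for $0\le z\le1$. Symmetry and multilinearity imply $\partial_i\Phi-\partial_j\Phi=-z(d_i-d_j)\,\partial_i\partial_j\Phi$ at $c(z)$. Since $\sum_id_i=0$,

$$\frac{d}{dz}\Phi(c(z))=\frac1T\sum_{i<j}(d_i-d_j)(\partial_i\Phi-\partial_j\Phi)=-\frac zT\sum_{i<j}(d_i-d_j)^2\,\partial_i\partial_j\Phi.$$

We have $\sum_{i<j}(d_i-d_j)^2=T\sum_id_i^2\le T\sum_ic_i^2$. By (5), the derivative is at most $\frac{4\sigma z}{T}\sum_ic_i^2$ in absolute value. Integrating over $z\in[0,1]$ completes the proof. ∎
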